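# Local Monotonicity on Polytrees Has the Same Exponent as Satisfiability Parameterized by Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether an arc of a probabilistic network is monotone depends on how the values of its endpoints are ordered. Kwisthout, Bodlaender, and Tel find orderings that make all arcs monotone by dynamic programming over the $k!$ orderings of each variable. They leave open what can be done when the number $k$ of values is large. We show that on polytrees the best possible exponent of $k!$ equals the best possible exponent of $2^w$ for satisfiability of CNF formulas of treewidth $w$. On networks of any fixed pathwidth $W$, it is exactly $W$ times the corresponding exponent for formulas of pathwidth $w$. These equalities are unconditional, and they also hold for maximizing the number of monotone arcs. They yield running times $(k!)^{1+o(1)}$ and $(k!)^{W+o(1)}$, up to polynomial factors. If satisfiability with $N$ variables and unrestricted clause length has no $(2-\varepsilon)^N$ algorithm, then both exponents are optimal, the first even for naive Bayes networks. For treewidth $W\ge2$, our upper and lower bounds on the exponent differ by a factor $(W+1)/W$.

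## 1 Introduction

Experts who help to build a probabilistic network often describe an influence by its direction: a more advanced disease, say, should make a more severe finding more likely. Checking such statements for a whole network is highly intractable [vdGBF04], so one often checks them arc by arc, using the signs of qualitative networks [Wel90]. A sign presupposes an ordering of the values at both ends of the arc. For a variable such as the site of a tumor, no ordering is given, and we have to choose one.

Kwisthout, Bodlaender, and Tel [KBT07] studied this choice for variables with at most $k$ values. They decide whether all arcs can be made monotone by dynamic programming on a tree decomposition of width $W$, and they prove that maximizing the number of monotone arcs is NP-hard and APX-hard. Their running time is stated with a factor $(k!)^W$, for constant $k$. A bag has up to $W+1$ nodes, so as a function of $k$ the factor is $(k!)^{W+1}$. Their paper ends by noting that variables with many values call for other methods.

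In this paper, we ask how much other methods can gain. We fix $W$, let $k$ grow, and consider the infimum of all $a$ for which time $(k!)^a$ suffices, up to a polynomial factor. Let $\lambda_{\rm cnf}\le\lambda_{\rm pw}\le\lambda_{\rm tw}\le1$ be the optimal base-two exponents of CNF satisfiability in terms of the number of variables, the pathwidth, and the treewidth. We prove the following, for both the decision and the maximization problem.

| Networks | Optimal exponent of $k!$ |
|---|---|
| polytrees | exactly $\lambda_{\rm tw}$ |
| pathwidth at most $W$ | exactly $W\lambda_{\rm pw}$ |
| naive Bayes | between $\lambda_{\rm cnf}$ and $\lambda_{\rm pw}$ |
| treewidth at most $W$ | between $W\lambda_{\rm tw}$ and $(W+1)\lambda_{\rm tw}$ |

Thus one factor $k!$ can be saved on polytrees and at bounded pathwidth. Any further power of $k!$ can be saved if and only if the usual $2^w$ algorithm for satisfiability on the corresponding decompositions can be improved exponentially. We know of no earlier lower bound on the exponent of $k!$ at fixed width.

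For other ordering problems, lower bounds of the form $2^{\Omega(k\log k)}$ were derived from the Exponential Time Hypothesis in [KG12, CPP+23], building on [LMS11]. We borrow their way of storing a number in the position of an element among dividers. Those bounds leave the constant in the exponent undetermined. Moreover, refutations of that hypothesis, and hence of its strong form for bounded clause length, were announced in 2026. The hypothesis $\lambda_{\rm cnf}=1$, which concerns unrestricted clause length, is not known to be affected [KPS+26]. The table above assumes none of these hypotheses.

The closest work in method is that of Iwata and Yoshida [IY15] and Lampis [Lam25], who prove equivalences between satisfiability of small width and other problems whose width grows. Here the width of the network is fixed, and may be one. This creates a difficulty in each direction. To encode a formula, a single probability table must check a clause of any length on about $\log k!$ bits, using only $o(k)$ extra values. To encode a network, a formula must verify an arc although its bags have room for only one of the two orderings involved. We show that one ordering can be transformed into the other in place.

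Section 2 contains definitions. We reduce formulas to networks in Section 3, and networks to formulas in Section 4. In Section 5 we derive the exponents and discuss the remaining gap for treewidth. Section 6 concludes the paper.

## 2 Preliminaries

Let $\mathcal B$ be a Bayesian network with explicit tables of rational probabilities, and let $|\mathcal B|$ be the length of its encoding. The set of values of a node $X$ is $\Omega(X)$, and $k\ge4$ is an upper bound on all $|\Omega(X)|$. Logarithms have base two.

As in [KBT07], the width of a network is that of its underlying undirected graph, without moralization. A *polytree* has treewidth at most one. A *naive Bayes network* has one root, which is the only parent of every other node. For fixed $W$, a tree or path decomposition of width $W$ can be found in linear time if one exists [Bod96]. Asymptotic notation may depend on $W$.

### 2.1 Local monotonicity

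An *interpretation* of $X$ is a total ordering of $\Omega(X)$. A *prefix* of an ordering is the set of elements of an initial segment.

**Definition 1 (monotone arc).** Let $\sigma$ and $\tau$ be interpretations of $X$ and $Y$. The arc $(X,Y)$ is *isotone* if

$$x<_\sigma x'\ \Longrightarrow\ \Pr(Y\in S\mid x,\mathbf z)\ \ge\ \Pr(Y\in S\mid x',\mathbf z)\tag{1}$$

for every prefix $S$ of $\tau$ and every configuration $\mathbf z$ of the other parents of $Y$. It is *antitone* if the same holds with $\le$, and *monotone* if it is isotone or antitone.

Reversing either interpretation exchanges isotone and antitone, and so preserves monotonicity. We study two problems from [KBT07].

**Local Monotonicity**
**Instance:** A network $\mathcal B$.
**Question:** Do the nodes have interpretations under which every arc is monotone?

**Max-Local Monotonicity**
**Instance:** A network $\mathcal B$ and an integer $\ell$.
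**Question:** Do the nodes have interpretations under which at least $\ell$ arcs are monotone?

### 2.2 Formulas and exponents

A *tree decomposition* of a CNF formula $\varphi$ is a tree of bags of variables. The variables of each clause must lie together in some bag, and the bags containing a given variable must form a subtree. The width is the largest bag size minus one. If the tree is a path, we speak of a *path decomposition*. Clause length is unrestricted, and $|\varphi|$ includes the size of the decomposition.

**Definition 2 (exponents).** The *exponent* of one of our problems on a class of networks is the infimum of all $a\ge0$ such that it can be solved on that class in time $(k!)^a|\mathcal B|^{O(1)}$.

The number $\lambda_{\rm tw}$ is the infimum of all $\lambda\ge0$ such that satisfiability of a formula, given with a tree decomposition of width $w$, can be decided in time $2^{\lambda w}|\varphi|^{O(1)}$. We define $\lambda_{\rm pw}$ in the same way with path decompositions, and $\lambda_{\rm cnf}$ with the number of variables in place of $w$.

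A single bag is a path decomposition, and dynamic programming takes time $2^w|\varphi|^{O(1)}$. Hence $\lambda_{\rm cnf}\le\lambda_{\rm pw}\le\lambda_{\rm tw}\le1$. We need two standard transformations.

**Lemma 3.** *The following can be done in polynomial time for a formula with a decomposition, such that a path decomposition remains a path decomposition.*

1. *Reduce all clauses to length at most three, using auxiliary variables and increasing the width by at most two.*
2. *Add the requirement that at least $\ell$ of $m$ designated variables are true, increasing the width by $O(\log m)$.*

*Proof.* For the first part, split each long clause into the usual chain of short clauses. Next to a bag containing the clause, insert a sequence of copies of that bag, each extended with at most two consecutive auxiliary variables.

For the second part, root the decomposition, at an end if it is a path. Duplicate bags until each bag has at most two children and each designated variable can be assigned to a bag of its own. Give every bag a binary counter, whose bits we also add to the parent bag. Require each counter to equal the sum of the counters of the children and the assigned variable, if any. Require the root counter to be at least $\ell$. Each requirement involves $O(\log m)$ variables, so polynomially many clauses express it. □

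## 3 From Formulas to Networks

In this section, we store truth assignments in interpretations. We first describe nodes that store bits and arcs that copy them. We then construct an arc that checks a clause, and combine these parts along a decomposition.

### 3.1 Storage nodes

Let $b\ge1$, $D=2^b$, and $q=3D+4$. A *storage node* has three kinds of values:

- a nonempty set of *items*, which depends on the node;
- the *dividers* $d_0,\dots,d_D$;
- the *guards* $g_1,g_1',\dots,g_q,g_q'$.

An interpretation is *normalized* if $g_1$ precedes $g_1'$. Every interpretation can be normalized by reversing it if necessary. Under a normalized interpretation, an item preceded by exactly $j$ dividers has *content* $(j-1)\bmod D$. We read the content as a string of $b$ bits.

An interpretation is *standard* if the dividers appear in increasing order, all items lie between $d_0$ and $d_D$, and the guards come last, in the order listed. An item between $d_v$ and $d_{v+1}$ then has content $v$. Every assignment of contents to items is realized by a standard interpretation.

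A storage node without parents has the uniform distribution. If a storage node $Y$ has parents $X_1,\dots,X_r$, these will be storage nodes with $\Omega(X_i)\subseteq\Omega(Y)$, and we put

$$\Pr(y\mid x_1,\dots,x_r)=\frac1{2|\Omega(Y)|}+\frac{|\{i:x_i=y\}|}{2r}.$$

We call the arcs $(X_i,Y)$ *copy arcs*.

**Lemma 4.** *Under normalized interpretations, a copy arc $(X_i,Y)$ is monotone if and only if the interpretation of $X_i$ is the restriction of that of $Y$. In that case, each item of $X_i$ has the same content in both nodes.*

*Proof.* With the other parents fixed, $\Pr(Y\in S\mid x_i,\mathbf z)$ takes one value for $x_i\notin S$ and a larger value for $x_i\in S$. So the arc is isotone exactly for the restricted ordering, and antitone exactly for its reverse. Normalization excludes the reverse. □

### 3.2 Checking a clause with one arc

Let $X$ be a storage node with $n$ items, and consider a clause of any length on the bits of their contents. For $0\le v<D$, let $U_v$ be the set of items that make a literal of the clause true when their content is $v$. The clause is true if and only if, for some $v$, an item of $U_v$ has content $v$.

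We construct a child $Y$ of $X$ whose interpretation selects such a $v$. It will also certify that the number of elements of $U_v$ in a prefix increases between $d_v$ and $d_{v+1}$. Let $Q$ consist of the items and dividers of $X$, together with new values

$$d_{D+1},\qquad f_0,\dots,f_{D-1},\qquad c_0,\dots,c_{\lfloor\log n\rfloor}.$$

For $S\subseteq Q$, write $[y]$ for the indicator of $y\in S$, and put $C(S)=\sum_i2^i[c_i]$. Note that $0\le C(S)\le2n-1$. Consider the following $3D+2$ inequalities:

$$[d_v]-[d_{v+1}]\ge0\qquad(0\le v\le D),\tag{2}$$

$$\textstyle\sum_v[f_v]-[d_0]\ge0,\tag{3}$$

$$C(S)-|S\cap U_v|+2n\big(1-[f_v]+[d_v]\big)\ge0\qquad(0\le v<D),\tag{4}$$

$$|S\cap U_v|-C(S)-1+2n\big(2-[f_v]-[d_{v+1}]+[d_{D+1}]\big)\ge0\qquad(0\le v<D).\tag{5}$$

All of them hold for $S=\emptyset$. In (4) and (5), the expression in parentheses is a nonnegative integer, and the inequality holds automatically unless that integer is zero.

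**Lemma 5.** *(i) If all prefixes of an ordering of $Q$ satisfy (2)–(5), then the dividers appear in increasing order, and for some $v$ an item of $U_v$ lies between $d_v$ and $d_{v+1}$.*

*(ii) If the clause is true under a standard interpretation $\sigma$, then the ordering of items and dividers given by $\sigma$ extends to an ordering of $Q$ whose prefixes all satisfy (2)–(5).*

*Proof.* (i) By (2), the values $d_0,\dots,d_{D+1}$ appear in this order. By (3), some $f_v$ precedes $d_0$. Let $S_1$ be the prefix ending just before $d_v$, and $S_2$ the prefix ending with $d_{v+1}$. Applying (4) to $S_1$ and (5) to $S_2$ gives

$$|S_1\cap U_v|\le C(S_1)\le C(S_2)<|S_2\cap U_v|.$$

(ii) Choose $v$ such that an item of $U_v$ has content $v$. Let $C^*$ be the number of items of $U_v$ before $d_v$. Order $Q$ as follows: first $f_v$; then the $c_i$ that occur in the binary expansion of $C^*$; then the items and $d_0,\dots,d_D$ as in $\sigma$; then $d_{D+1}$; and then the remaining values.

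Inequalities (2) and (3) hold. For indices other than $v$, the parentheses in (4) and (5) never vanish. If the parenthesis in (4) vanishes for $v$, then either $S$ contains no item, or $C(S)=C^*\ge|S\cap U_v|$. If the one in (5) vanishes for $v$, then $C(S)=C^*$ and $|S\cap U_v|\ge C^*+1$. □

We now turn the inequalities into a probability table. Define $q$ affine functions of the indicators $[y]$. The first two are

$$A_1(S)=|Q|+1-|S|,\qquad A_2(S)=1+|S|.$$

The functions $A_3,\dots,A_q$ are $2L+1$, where $L$ ranges over the left-hand sides of (2)–(5). Each $A_j$ is positive at $\emptyset$.

Give each $x\in\Omega(X)$ a level and an affine function $a_x$. An item or divider $x$ has level $0$ and function $[x]$. The guards $g_j$ and $g'_j$ have level $j$, with functions $A_j$ and $0$, respectively. Let $\Lambda$ be an integer larger than every $2|a_x(S)|$; the sums of the absolute coefficients provide such a bound.

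Put $\Omega(Y)=Q\cup\{\bot,\top\}$, and define an integer matrix $M$ by the following rules:

- for $y\in Q$, the entry $M_{xy}$ is the coefficient of $[y]$ in $a_x$;
- $M_{x\bot}=a_x(\emptyset)-\Lambda\cdot\mathrm{level}(x)$;
- $M_{x\top}$ makes the sum of row $x$ zero.

Let $\Pr(y\mid x)=1/|\Omega(Y)|+\eta M_{xy}$, where $\eta=1/(2|\Omega(Y)|\max|M_{xy}|)$. These probabilities are positive. We call $Y$ a *clause node*; its only parent is $X$.

**Lemma 6.** *(i) If $(X,Y)$ is monotone under a normalized $\sigma$ and some $\tau$, then the clause is true under $\sigma$.*

*(ii) If the clause is true under a standard $\sigma$, then some $\tau$ makes $(X,Y)$ monotone.*

*Proof.* Comparing the probabilities of a prefix in two rows amounts to comparing the corresponding partial row sums of $M$. For $S\subseteq Q$, the sum of row $x$ over $\{\bot\}\cup S$ is

$$a_x(S)-\Lambda\cdot\mathrm{level}(x).\tag{6}$$

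(i) The difference of rows $g_1$ and $g_1'$ is $|Q|+1$ in column $\bot$ and $-1$ in every other column. Unless $\bot$ is first or last in $\tau$, its prefix sums take both signs, which contradicts monotonicity. The difference of rows $g_2$ and $g_2'$ is $-(|Q|+1)$ in column $\top$ and $1$ elsewhere, so $\top$ is also first or last. Reversing $\tau$ if necessary, assume that $\bot$ is first and $\top$ is last.

Since $g_1<_\sigma g_1'$ and $A_1(\emptyset)>0$, the arc is not antitone. It is therefore isotone. For every $j$, the prefix $\{\bot\}$ now shows that $g_j<_\sigma g'_j$. Hence $A_j(S)\ge0$ for every prefix $S$ of the restriction of $\tau$ to $Q$. By integrality, these prefixes satisfy (2)–(5).

Let $x,x'$ be items or dividers of $X$ with $x<_\tau x'$. On the prefix ending with $x$, row $x$ has a larger sum than row $x'$, so $x<_\sigma x'$. Thus $\sigma$ and $\tau$ agree on items and dividers, and Lemma 5(i) shows that the clause is true.

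(ii) Let $\tau$ consist of $\bot$, the ordering from Lemma 5(ii), and $\top$. We check that (6) is nonincreasing along $\sigma$ for each prefix $S$ of that ordering. Between levels, this follows from the choice of $\Lambda$. Within level $0$, it holds because $\sigma$ and $\tau$ agree. Within level $j\ge1$, it holds because $A_j(S)>0$. On the empty and the full prefix of $\tau$, all row sums are zero. So the arc is isotone. □

### 3.3 Following a decomposition

Fix $W\ge1$, and let $\varphi$ be given with a rooted decomposition. By Lemma 3, we may assume that its clauses have at most three literals. Let $w$ be an upper bound on the bag size, which we may take to exceed a suitable constant. Put

$$b=\left\lfloor\log\frac{w}{\log^2w}\right\rfloor,\qquad n=\left\lceil\frac{w}{Wb}\right\rceil.\tag{7}$$

We traverse the decomposition from the root downward, maintaining $W$ *current* storage nodes $X_1,\dots,X_W$. They have disjoint sets of $n$ items each, and so provide $Wnb\ge w$ bit positions, which we call *slots*. The variables of the bag being processed occupy distinct slots. We start with $W$ isolated nodes and assign slots to the variables of the root bag. The network is extended by two kinds of steps.

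- **Renewing a slot.** Suppose that the slot belongs to item $u$ of $X_i$. Create a node $X_i'$ with the items of $X_i$ and a fresh item $u'$. Attach clause nodes to $X_i'$ stating that $u$ and $u'$ agree on all bits except possibly this slot. Create a node $X_i''$ with the items of $X_i'$ other than $u$, and add copy arcs $X_i\to X_i'\leftarrow X_i''$. Now $X_i''$ is current in place of $X_i$, and $u'$ takes over the slots of $u$.

- **Checking a clause.** Let $U$ be the set of at most three items that hold the variables of the clause. For every $i$, create a node $X_i'$ with the items of $X_i$ and those in $U$. Create a storage node $Z$ with item set $U$ and copy arcs to all $X_i'$. Attach a clause node for the clause to $X_1'$. For every $i$, create a node $X_i''$ with the items of $X_i$, and add copy arcs $X_i\to X_i'\leftarrow X_i''$. Now the $X_i''$ are current.

On entering a child bag, the variables shared with the parent keep their slots. Each new variable gets a slot not used by another variable of the child bag, and we renew that slot. Each clause is checked in one bag that contains it, after the renewals for that bag. If a bag has several children, all branches continue from the same current nodes.

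**Theorem 7.** *Fix $W\ge1$. Given a CNF formula $\varphi$ with a tree decomposition of width $w$, one can construct in polynomial time a network of treewidth at most $W$ with*

$$\log k!\le(1+o(1))\,w/W\qquad(w\to\infty)$$

*that is a yes-instance of Local Monotonicity if and only if $\varphi$ is satisfiable. All its probabilities are positive, and every node has at most three parents. For a path decomposition, the network has pathwidth at most $W$.*

*For any CNF formula with $N$ variables, the same equivalence can be obtained with a naive Bayes network and $\log k!\le(1+o(1))N$.*

*Proof.* Use the network constructed above. Every arc leads from a parentless storage node to some $X_i'$, or from some $X_i'$ to a clause node. So the graph is acyclic. No node has more than three parents, so the tables have polynomial size. By (7), $D=o(n)$ and

$$k=n+O(D+\log n)=(1+o(1))\frac{w}{W\log w}.$$

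Since $\log k!\le k\log k$, the stated bound follows.

To bound the width, consider the nodes in order of creation, and regard $X_i'$ as current from its creation until that of $X_i''$. All earlier neighbors of a new node are current when it is created. Form a bag from the new node and the $W$ current nodes. Add a bag of just the current nodes at the start and at each branching. A node that ceases to be current on a branch never becomes current again on that branch. So these bags form a decomposition of width $W$, which is a path if the given decomposition is.

Suppose that all arcs are monotone, and normalize all storage nodes. The storage nodes containing a given item are connected by copy arcs. By Lemma 4, the item has one content throughout. The slot of a variable is not renewed while the variable remains in the bag, and by Lemma 6(i), renewals of other slots preserve its bit. Each variable therefore has a well-defined truth value. By Lemma 6(i) again, these values satisfy every clause of $\varphi$.

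Conversely, take a satisfying assignment. Give the initial items the contents it prescribes, with zeros in unused slots. At each renewal, let $u'$ copy $u$, except that the renewed slot receives the value of its new variable. Choose one standard ordering of all items, dividers, and guards that realizes these contents, and restrict it to each storage node. By Lemmas 4 and 6(ii), all arcs can be made monotone.

For the last statement, take $W=1$ and $w=N$ in (7), and do not shorten the clauses. Store all variables in one storage node, and attach one clause node per clause. Lemma 6 gives the equivalence. □

## 4 From Networks to Formulas

We now prove a converse with the same leading constant. The *code* of an interpretation lists the position of each value, counted from zero, in $\lceil\log k\rceil$ bits. Its length is at most $k\log k+k$. Placing the codes of both ends of an arc in one bag would give width about $2k\log k$ for a polytree, which is twice what we can afford.

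### 4.1 Programs and gadgets

We describe parts of the formula by nondeterministic programs. A *program* has a memory of $s$ bits, a read-only bit vector $\mathbf r$, and a control state of $O(\log|\mathcal B|)$ bits for pointers and counters. In one step, it reads or writes one bit and changes its control state. The legal changes of state must be computable from $\mathcal B$ in polynomial time. The number of steps, $s$, and $|\mathbf r|$ are polynomial in $|\mathcal B|$.

A program that can test membership in $S$ can compare the two probabilities in (1) using only its control state. To see this, put the table over a common denominator in advance. The program generates the binary digits of both sums, starting with the least significant. It keeps two carries and remembers which sum had the larger digit at the last difference.

The next lemma is the Cook–Levin construction with memory cells updated one at a time. This connection between space and width is known; see [IY15, Lam25].

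**Lemma 8.** *For a program as above, one can construct in polynomial time a CNF formula with distinguished vectors $\mathbf a,\mathbf a',\mathbf r$ and the following properties.*

1. *An assignment to these vectors extends to a satisfying assignment if and only if the program, started with $\mathbf a$ followed by zeros in memory, can accept with its memory beginning with $\mathbf a'$.*
2. *The formula comes with a path decomposition of width $s+|\mathbf r|+O(\log|\mathcal B|)$. Its first bag contains $\mathbf a$, its last bag contains $\mathbf a'$, and all its bags contain $\mathbf r$.*

*Proof.* Pad all computations to the same length. For each time $t$, use variables $\kappa_t$ for the control state and $\mu_{t,1},\dots,\mu_{t,s}$ for the memory. Let $\kappa_t$ also specify the address accessed in step $t$ and the bit read or written. Besides initial and final conditions, correctness is a conjunction of conditions on the tuples

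$$(\kappa_t,\kappa_{t+1}),\qquad(\kappa_t,r_i),\qquad(\kappa_t,\mu_{t,i},\mu_{t+1,i}).$$

Each involves $O(\log|\mathcal B|)$ variables and needs polynomially many clauses. For the pairs $(t,i)$ in lexicographic order, take the bags

$$\mathbf r\cup\kappa_t\cup\kappa_{t+1}\cup\{\mu_{t+1,1},\dots,\mu_{t+1,i}\}\cup\{\mu_{t,i},\dots,\mu_{t,s}\}.\qquad\square$$

We call such a formula a *gadget*. Its path of bags may be used in either direction.

### 4.2 Exchanging interpretations in place

Our program for an arc $(X,Y)$ guesses the interpretation $\tau$ of $Y$ in pieces. Each piece reveals part of the interpretation $\sigma$ of $X$, and that part no longer needs to be stored.

The order in which the pieces are guessed matters. For example, suppose that each value in the first half of $\tau$ has the same probability in all rows. Then this half reveals nothing, and working from left to right may take about $\frac32k\log k$ bits. We show that a good order always exists.

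**Lemma 9 (exchange).** *For every arc $(X,Y)$, there is a program with $k\log k+O(k\log\log k)$ bits of memory that can transform $\mathbf a$ into $\mathbf a'$ if and only if these are codes of interpretations of $X$ and $Y$ under which the arc is monotone.*

*Proof.* We first describe the program and then show that its memory suffices. A computation rejects if a check fails or the memory is exhausted.

*Preparation.* Check that $\mathbf a$ is the code of some $\sigma$, and nondeterministically either reverse $\sigma$ or keep it. From now on, we require the arc to be isotone.

Call two values of $X$ *twins* if they give the same distribution on $Y$ for every $\mathbf z$; compare [KBT07, Lemma 6]. If the arc is isotone, a value between two twins has the same probability as they do on every prefix of $\tau$, and so is their twin. The program therefore checks that each class of twins is an interval of $\sigma$. It then suffices to verify (1) on a fixed set $R$ containing one value from each class. After marking the positions of $R$ in a vector of $k$ bits, the program replaces the code by that of the restriction of $\sigma$ to $R$, one entry at a time.

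Let $p=\lceil\log k\rceil$. Split the positions of $\tau$ into consecutive intervals $I_1,\dots,I_p$, each of length at most $\lceil k/p\rceil$. Empty intervals are allowed. The program guesses a *label* in $\{1,\dots,p\}$ for each value of $Y$, and checks that exactly $|I_j|$ values have label $j$. These values will occupy the positions in $I_j$.

*The invariant.* The program maintains a set $J\subseteq\{1,\dots,p\}$, initially empty, and stores the positions of all values whose label is in $J$. Together with the labels, these determine every prefix of $\tau$ that ends in an interval $I_j$ with $j\in J$. Call these prefixes *known*. Condition (1) has been verified for all known prefixes.

For $x,x'\in R$, write $x\sim_Jx'$ if they give equal probability to every known prefix, for every $\mathbf z$. By (1), the classes of $\sim_J$ are intervals of $\sigma$, and the order of two values in different classes can be read from the table. For each $x\in R$, the program stores only its rank within its class, counted from zero. For a class of size $h$, this takes $\lceil\log h\rceil$ bits. The program can thus still compare any two elements of $R$ under $\sigma$. The invariant holds initially, when $R$ is a single class.

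*A round.* Guess $j\notin J$ and a bijection from the values with label $j$ to $I_j$. Verify (1) for the new prefixes. Then process each $x\in R$ in turn. Subtract from its stored rank the number of $x'\sim_Jx$ that give some new prefix a strictly larger probability than $x$ does, for some $\mathbf z$. These $x'$ are exactly the members of the old class of $x$ that precede its new class. Their number and the new class size can be computed without consulting any stored rank. Shorten the entry for $x$ accordingly, and shift the memory to close the gap. Finally, add $j$ to $J$.

After $p$ rounds, all classes are singletons, since $R$ contains no twins. The stored positions, kept in the input order of the values, form the code of $\tau$. Condition (1) has been verified for all its prefixes. So every accepting computation produces a correct pair of codes.

*The memory suffices.* Fix interpretations $\sigma,\tau$ under which the arc is isotone, and let the program guess labels and positions according to $\tau$. We must choose the order of the rounds. Define

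$$H(J)=\sum_{K\text{ a class of }\sim_J}|K|\log|K|.$$

The stored ranks occupy at most $H(J)+k$ bits. Also, $H(\emptyset)\le k\log k$ and $H(\{1,\dots,p\})=0$.

Consider the gaps between consecutive elements of $R$ under $\sigma$. Let $G_j$ be the set of gaps whose two sides give different probabilities to some prefix ending in $I_j$, for some $\mathbf z$. The classes of $\sim_J$ arise by cutting $\sigma$ at the gaps in $\bigcup_{j\in J}G_j$. Cutting an interval into parts of sizes $h$ and $h'$ lowers $H$ by

$$(h+h')\log(h+h')-h\log h-h'\log h',$$

which increases with both $h$ and $h'$. The saving from cutting one gap can therefore only shrink if more gaps have been cut before. Cutting the gaps of $G_j$ one at a time, we obtain

$$H(J')-H(J'\cup\{j\})\le H(J)-H(J\cup\{j\})\qquad(J\subseteq J').$$

Now add the indices outside $J$ in any order, and apply this inequality to each term of the telescoping sum. This gives

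$$H(J)\le\sum_{j\notin J}\big(H(J)-H(J\cup\{j\})\big).$$

As in the analysis of greedy algorithms for submodular functions [NWF78], some $j\notin J$ saves at least $H(J)/(p-|J|)$. Choose such a $j$ in every round. By induction, after $t$ rounds we have

$$H(J)\le(1-t/p)\,k\log k\le(p-t)k.$$

During round $t+1$, the stored positions occupy at most $(t+1)\lceil k/p\rceil p=tk+O(k)$ bits, since $p^2=O(k)$. The ranks occupy at most $(p-t)k+k$ bits. The total is $pk+O(k)=k\log k+O(k)$. The labels, the lengths of all entries, and the other bookkeeping take $O(k\log\log k)$ bits. □

At bounded pathwidth, we also meet nodes that are discarded at once, while all their neighbors must be kept. The interpretation of such a node need not be stored.

**Lemma 10.** *Let $V$ be a node, and let the codes of at most $W$ of its neighbors be given as read-only input. A program with $O(k)$ bits of memory can verify that some interpretation of $V$ makes the arcs between $V$ and these neighbors monotone.*

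*Proof.* An arc $(X,Y)$ is isotone if and only if, for every prefix $T$ of $\sigma$ and every prefix $S$ of $\tau$,

$$\Pr(Y\in S\mid x,\mathbf z)\ge\Pr(Y\in S\mid x',\mathbf z)\quad\text{for all }x\in T,\ x'\notin T,\text{ and }\mathbf z.$$

The antitone case reverses the inequality. Each of these conditions involves only one prefix at each end of the arc.

The program guesses a sign for every arc. It then guesses the interpretation of $V$ one value at a time, keeping only the current prefix as a vector of $k$ bits. It checks each such prefix against all prefixes of the given neighbors. □

### 4.3 Assembling the formula

Give every arc a Boolean variable, its *switch*. When the switch is true, we require valid codes at the ends of the arc and monotonicity. When it is false, we impose nothing. With the switches as read-only bits, Lemma 8 provides three kinds of gadgets.

- An *exchange gadget* handles an arc by Lemma 9. The codes of its two ends lie in the first and the last bag. If the switch is false, the program overwrites its memory with arbitrary bits.
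- A *test gadget* handles an arc directly by Definition 1, with both codes read-only. It needs only constant memory besides its control state.
- A *leaf gadget* handles all arcs at a node of degree at most $W$ by Lemma 10, ignoring those whose switch is false. That node needs no code.

**Theorem 11.** *Fix $W\ge1$, and put $E=k\log\log k+\log|\mathcal B|$. An instance of Max-Local Monotonicity can be transformed in polynomial time into a CNF formula that is satisfiable exactly for yes-instances, together with*

1. *a tree decomposition of width $k\log k+O(E)$, if the network is a polytree;*
2. *a path decomposition of width $Wk\log k+O(E)$, if the network has pathwidth at most $W$;*
3. *a tree decomposition of width $(W+1)k\log k+O(E)$, if the network has treewidth at most $W$.*

*Proof.* In each case, every arc will be handled by exactly one gadget, and different gadgets will share only code variables. A setting of the switches then extends to a satisfying assignment if and only if the selected arcs can be made monotone simultaneously. Lemma 3 adds the requirement that at least $\ell$ switches are true. It remains to arrange the gadgets.

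For a polytree, make one bag for each node, containing its code. For each arc, connect the bags of its ends by the path of an exchange gadget. Join the components of the resulting forest arbitrarily.

For treewidth $W$, take a tree decomposition of the network and replace each node by its code. For each arc, attach a test gadget to a bag that contains both ends.

For pathwidth $W$, number the nodes $V_1,V_2,\dots$ by their first appearance in a path decomposition. Let $L_t$ consist of those nodes among $V_1,\dots,V_t$ that have a neighbor with index larger than $t$. The first bag containing $V_{t+1}$ contains $L_t$, so $|L_t|\le W$. All earlier neighbors of $V_t$ belong to $L_{t-1}$.

We build a path of bags in stages. Stage $t$ starts with a bag containing the codes of $L_{t-1}$ and handles the arcs between $V_t$ and earlier nodes. There are three cases.

- If $V_t\notin L_t$, then all neighbors of $V_t$ are in $L_{t-1}$. Append a leaf gadget, keeping the codes of $L_{t-1}$ in all its bags.
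- If $V_t\in L_t$ and $|L_{t-1}|<W$, add the code of $V_t$. Append test gadgets for its arcs to $L_{t-1}$, keeping all these codes in their bags.
- If $V_t\in L_t$ and $|L_{t-1}|=W$, then there is a node $V'\in L_{t-1}\setminus L_t$. Its only unhandled arc joins it to $V_t$. Append the exchange gadget for this arc, with its path running from the code of $V'$ to that of $V_t$. Keep the other $W-1$ codes in all its bags. Then handle the other arcs between $V_t$ and $L_{t-1}$ by test gadgets, as in the previous case.

At the end of the stage, drop the codes of nodes outside $L_t$. A bag of an exchange gadget is enlarged by at most $W-1$ codes. Every other bag contains at most $W$ codes and $O(k+\log|\mathcal B|)$ further variables. This gives the stated width. □

## 5 The Exponents

### 5.1 The main theorem

**Theorem 12.** *Fix $W\ge1$. For both Local Monotonicity and Max-Local Monotonicity, the exponent is*

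1. *equal to $\lambda_{\rm tw}$ on polytrees;*
2. *equal to $W\lambda_{\rm pw}$ on networks of pathwidth at most $W$;*
3. *between $\lambda_{\rm cnf}$ and $\lambda_{\rm pw}$ on naive Bayes networks;*
4. *between $W\lambda_{\rm tw}$ and $(W+1)\lambda_{\rm tw}$ on networks of treewidth at most $W$.*

*Proof.* The first problem is a special case of the second. So it suffices to prove the lower bounds for the first and the upper bounds for the second.

Suppose that Local Monotonicity can be solved in time $(k!)^a|\mathcal B|^{O(1)}$ at treewidth $W$. By Theorem 7, satisfiability can then be decided in time $2^{(a/W+o(1))w}|\varphi|^{O(1)}$, so $a\ge W\lambda_{\rm tw}$. Polytrees are the case $W=1$. The other statements of Theorem 7 give the lower bounds for pathwidth and for naive Bayes networks in the same way.

For the upper bounds, apply an algorithm with running time $2^{\lambda w}|\varphi|^{O(1)}$ to the formulas of Theorem 11. The term $O(\log|\mathcal B|)$ in the width costs a polynomial factor, and $k\log k+O(k\log\log k)=(1+o(1))\log k!$. The resulting exponents are at most $\lambda$, $W\lambda$, and $(W+1)\lambda$ in the three cases. Finally, a naive Bayes network has pathwidth at most one. □

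Taking $\lambda=1$ in this proof gives unconditional algorithms.

**Corollary 13.** *Both problems can be solved in time $(k!)^{1+o(1)}|\mathcal B|^{O(1)}$ on polytrees, and in time $(k!)^{W+o(1)}|\mathcal B|^{O(1)}$ at any fixed pathwidth $W$.*

*If $\lambda_{\rm cnf}=1$, then for no $\varepsilon>0$ and no $W\ge1$ can either problem be solved in time $(k!)^{W-\varepsilon}|\mathcal B|^{O(1)}$ at pathwidth $W$, or in time $(k!)^{1-\varepsilon}|\mathcal B|^{O(1)}$ on naive Bayes networks.*

### 5.2 The gap for treewidth

Theorem 12 does not determine the exponent at treewidth $W\ge2$. One might hope to save a factor $k!$ there too. We show that already for $W=3$ this would have a strong consequence. The four-way split of the variables comes from known reductions of Max-3-SAT to hypercliques [LVW18], which were applied to bounded treewidth in [BS21].

**Proposition 14.** *If Local Monotonicity has exponent $a$ at treewidth three, then Max-3-SAT with $N$ variables and distinct clauses can be solved in time $O(2^{(a/4+\varepsilon)N})$ for every $\varepsilon>0$.*

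*Proof.* Split the variables into four groups of size at most $\lceil N/4\rceil$. Assign each clause to a class $i\in\{1,2,3,4\}$ such that it avoids group $i$. There are $O(N^3)$ clauses. It suffices to decide, for each of polynomially many tuples $(\ell_1,\dots,\ell_4)$, whether one assignment satisfies at least $\ell_i$ clauses of every class $i$.

Give each clause a new variable that implies it. By Lemma 3, the requirement for class $i$ is expressed by a 3-CNF formula $\varphi_i$ with a path decomposition whose bags consist of the three other groups and $O(\log N)$ auxiliary variables. Add a root bag containing only those three groups.

Create storage nodes $X_1,\dots,X_4$, where $X_j$ holds group $j$ and has enough spare slots for $O(\log N)$ auxiliary variables. For each $i$, apply the construction of Section 3.3 to $\varphi_i$ with $W=3$, starting from the three nodes $X_j$ with $j\ne i$. The four constructions share only their initial nodes. As in Theorem 7, all arcs can be made monotone if and only if the $\varphi_i$ are simultaneously satisfiable, and $\log k!\le(1+o(1))N/4$. Attaching the four path decompositions to the bag $\{X_1,\dots,X_4\}$ gives a tree decomposition of width three. □

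Exponent $3$ at treewidth three would thus solve Max-3-SAT in time about $2^{0.75N}$. For comparison, bounds obtained recently include $2^{0.99N}$ [CIMY26] and $2^{0.9601N}$ [Rec26].

## 6 Conclusion

On polytrees and on networks of fixed pathwidth, the optimal exponent of $k!$ for ordering the values is determined exactly by the optimal exponent of satisfiability on decompositions of the same kind. Maximizing the number of monotone arcs has the same exponent as making all arcs monotone. On these networks, the dependence on $k$ in [KBT07] can be improved by one factor $k!$. A further power can be saved precisely if dynamic programming for satisfiability can be improved exponentially. If $\lambda_{\rm cnf}=1$, then even for a naive Bayes classifier the exponent obtained by trying every ordering of the class variable is optimal.

Two questions remain. For treewidth $W\ge2$, we do not know where the exponent lies between $W\lambda_{\rm tw}$ and $(W+1)\lambda_{\rm tw}$. For naive Bayes networks, we do not know whether it equals $\lambda_{\rm cnf}$.
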